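# Learning Low-Degree Functions beyond Product Measures: Logarithmic Sample Complexity up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded polynomials of constant degree on $\{\pm1\}^n$ can be learned from $O(\log n)$ uniformly random examples. We ask whether this remains true when the coordinates are dependent. We prove that it holds for every *spectrally independent* distribution, and for ferromagnetic Ising models in a positive field at every temperature. One polynomial-time algorithm covers these cases without estimating the distribution. The key step is a Poincaré inequality for polynomials, obtained by evaluating a polynomial on a noisy copy of its input. For the hard-core model the result is sharp: the sample complexity of degree-$d$ polynomials jumps from $\Theta(\log n)$ to $n^{\Theta(d)}$ at the tree uniqueness threshold.

## 1 Introduction

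Fitting a low-degree polynomial is a basic step in many learning algorithms (Linial et al., 1993). A degree-$d$ polynomial in $n$ bits has about $n^d$ coefficients, so one might expect to need polynomially many examples. Eskenazis and Ivanisvili (2022) showed that $O(\log n)$ suffice if the polynomial is bounded and the examples are uniform. Their theorem has been complemented by lower bounds (Eskenazis et al., 2023) and extended to larger alphabets and quantum observables (Klein et al., 2024).

These upper bounds rely on product structure. They show that few Fourier coefficients are large, and then use orthogonality to discard the rest. Under a dependent distribution, many tiny coefficients can add up to a large function. Recent work brings low-degree learning to graphical models (Chandrasekaran et al., 2026; Feng et al., 2026), but we know of no logarithmic sample bound for bounded polynomials under such models. The question is therefore:

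> *How much dependence can the input distribution have before bounded low-degree functions stop being learnable from logarithmically many examples?*

We show that spectral independence, a standard condition for rapid mixing, is enough. No assumption on the marginals or on an underlying graph is needed. For the hard-core model on bounded-degree graphs, we also show that logarithmic learning fails throughout the non-uniqueness regime. The statistical transition thus occurs at the point where approximate counting becomes hard (Sly, 2010; Sly and Sun, 2014).

| Input distribution | Sample complexity | Source |
|---|---|---|
| Arbitrary | $O(n^d)$ | regression |
| Uniform | $\Theta(\log n)$ | Eskenazis and Ivanisvili (2022) |
| **Spectrally independent** | $O(\log n)$ | Theorem 3 |
| **Ferromagnet in a positive field, any temperature** | $O(\log n)$ | Theorem 3 |
| **Any ferromagnet, $d=2$** | $O(\log n)$ | Theorem 4 |
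| **Hard-core, $\lambda<\lambda_c$** | $\Theta(\log n)$ | Theorem 5 |
| **Hard-core, $\lambda>\lambda_c$, worst-case graph** | $n^{\Theta(d)}$ | Theorem 5 |

*Table 1: Results of this paper (bold) and earlier bounds, for fixed degree $d\ge2$, small fixed error and fixed model parameters.*

Section 3 isolates an inequality that makes bounded polynomials approximately sparse, and Section 4 turns it into an algorithm. Section 5 proves the inequality for the distributions above. Section 6 establishes the phase transition. Proofs are in the appendices.

## 2 Preliminaries

**Polynomials on the cube.** We identify $g:\{\pm1\}^n\to\mathbb R$ with its multilinear extension $g(x)=\sum_S\widehat g(S)x^S$ on $\mathbb R^n$, where $x^S=\prod_{i\in S}x_i$. We write $\partial_Sg$ for the mixed partial derivative in the coordinates of $S$, with $\partial_\emptyset g=g$. The class $\mathcal B_d$ consists of all $f:\{\pm1\}^n\to[-1,1]$ of degree at most $d$, where $d\ge1$. For a distribution $\mu$ on the cube, $\|g\|_\mu^2=\mathbb E_\mu g^2$.

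**The learning problem.** The learner receives $N$ independent examples $(X,f(X))$ with $X\sim\mu$ and outputs a function $\varphi$. It *learns $\mathcal B_d$ to error $\epsilon$* if $\mathbb E\|\varphi-f\|_\mu^2\le\epsilon$ for every $f\in\mathcal B_d$.

**Spectral independence.** A *pinning* of $\mu$ is its conditional distribution given a feasible assignment to some, possibly empty, set of coordinates.

**Definition 1** (Anari et al., 2020). For $\eta\ge1$, the distribution $\mu$ is *$\eta$-spectrally independent* if, under every pinning, the correlation matrix of the non-constant coordinates has operator norm at most $\eta$.

In this normalization, product measures have $\eta=1$. Uniform distributions on a slice of the cube, or on the spanning trees of a graph, have $\eta\le2$, since their correlation matrices are normalized graph Laplacians.

**Spin systems.** The *Ising model* is
$$\mu(x)\propto\exp\Big(\tfrac12x^\top Jx+\sum_ih_ix_i\Big),$$
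with $J$ symmetric. It is *ferromagnetic* if $J_{ij}\ge0$ for $i\ne j$.

The *hard-core model* on a graph gives each independent set $I$ probability proportional to $\lambda^{|I|}$. We set $x_i=1$ if $i\in I$ and $x_i=-1$ otherwise. For maximum degree $\Delta\ge3$, its uniqueness threshold is $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

## 3 A Poincaré Inequality for Polynomials Implies Sparse Approximation

Our main upper bounds depend on $\mu$ through one number.

**Definition 2** (Degree-$d$ Poincaré constant). Let $\kappa_d(\mu)$ be the least $\kappa\ge1$ such that every $g$ of degree at most $d$ satisfies
$$\operatorname{Var}_\mu g\le\sum_{S\neq\emptyset}\kappa^{|S|}\,\|\partial_Sg\|_\mu^2.\tag{1}$$

**Relation to the usual Poincaré inequality.** The Poincaré inequality for Glauber dynamics implies (1), using only the terms with $|S|=1$. Inequality (1) also allows higher derivatives, and it can hold when single-site dynamics cannot move at all. It passes to marginals, so hidden variables are allowed.

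**A bounded constant implies sparsity.** When $\kappa_d(\mu)$ is bounded, every $f\in\mathcal B_d$ is close to a polynomial whose size does not depend on $n$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for any $\kappa\ge\kappa_d(\mu)$ and $\Lambda=(Cd\kappa)^d$. For every $f\in\mathcal B_d$ and $\epsilon\in(0,1)$, some polynomial $g$ of degree at most $d$, depending on at most $d(\Lambda/\epsilon)^d$ coordinates, satisfies*
$$\|f-g\|_\mu^2\le\epsilon,\qquad\|\widehat g\|_1^2\le\Lambda^{d+1}\epsilon^{-(d-1)}.$$

**Proof highlights.** We replace Fourier coefficients by the *mean derivatives* $c_S(f)=\mathbb E_\mu\partial_Sf$. The two agree when $\mu$ is uniform. Iterating (1) bounds $\|f\|_\mu^2$ by a constant times $\sum_Sc_S(f)^2$, which takes the place of Parseval's identity. The mean derivatives are also the Fourier coefficients of the bounded polynomial $z\mapsto\mathbb E_\mu f(X+z)$. The Bohnenblust–Hille inequality therefore lets us discard all but a few of them.

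## 4 Warm Up: High-Temperature Ising Models

We begin with a case where (1) is already known. For Ising models with $0\preceq J\prec I$, Eldan et al. (2022) proved
$$(1-\|J\|_{\rm op})\operatorname{Var}_\mu g\le\sum_i\mathbb E\operatorname{Var}(g\mid X_{-i}).$$
The $i$-th term is at most $\|\partial_ig\|_\mu^2$. Hence $\kappa_d(\mu)\le(1-\|J\|_{\rm op})^{-1}$.

**Algorithm: exponentiated gradient over monomials.** The approximation in Theorem 1 depends on the unknown $\mu$, but the learner needs only the bound on its $\ell_1$ norm. We use the exponentiated gradient method of Kivinen and Warmuth (1997).

> **Algorithm 1** (degree $d$, radius $R$, sample size $N$)
>
> 1. Let $\psi_1,\dots,\psi_M$ be the functions $\pm Rx^S$ with $|S|\le d$. Let $w^1$ be uniform on $[M]$, and set $\alpha=1/(2R^2)$.
> 2. For $t=1,\dots,N$, set $\varphi_t=\sum_jw^t_j\psi_j$, receive $(X^t,f(X^t))$, and update
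> $$w_j^{t+1}\propto w_j^t\exp\big(-\alpha\,(\varphi_t(X^t)-f(X^t))\,\psi_j(X^t)\big).$$
> 3. Return $\varphi=\frac1N\sum_t\varphi_t$.

**Theoretical analysis.** The algorithm takes $O(dMN)$ arithmetic operations, where $M\le2(n+1)^d$.

**Theorem 2.** *Let $\kappa\ge\kappa_d(\mu)$, $\epsilon\in(0,1)$ and $R^2=\Lambda^{d+1}(4/\epsilon)^{d-1}$. Algorithm 1 learns $\mathcal B_d$ to error $\epsilon$ from*
$$N=\Big\lceil\frac{16R^2\ln M}{\epsilon}\Big\rceil\le(C'd\kappa)^{d(d+1)}\,\epsilon^{-d}\,\ln(n+1)$$
*examples, where $C'$ is universal.*

**Remark 1.** The exponent of $1/\epsilon$ is optimal. For fixed $d$, small $\epsilon$ and $n\ge1/\epsilon$, every learner needs $\Omega(\epsilon^{-d})$ examples, even when $\mu$ is uniform (Appendix B).

**Remark 2.** If $\nu\le K\mu$ pointwise, then $\|f-g\|_\nu^2\le K\|f-g\|_\mu^2$. Applying Theorem 1 at accuracy $\epsilon/(4K)$ thus gives logarithmic sample complexity under $\nu$ as well, for constant $K$. This covers conditioning on any event of constant probability.

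## 5 Learning under Spectral Independence and in Ferromagnets

The argument of Section 4 needs a single-site Poincaré inequality. That inequality fails on a slice, and its constant can be exponentially large in a low-temperature ferromagnet. We now prove (1) without it.

### 5.1 Evaluating a Polynomial on a Noisy Input

Suppose we observe a small random fraction of the coordinates of $X$. After rescaling, they form an unbiased estimate $Y$ of $X$. By multilinearity, $g(Y)$ is then an unbiased estimate of $g(X)$, and it is accurate if the derivatives of $g$ are small.

On the other hand, for a weakly dependent distribution, such an observation leaves a constant share of the variance of *every* function unexplained. Both statements can hold only if the variance of $g$ is small.

**Lemma 1** (Noisy evaluation). *Let $X\sim\mu$. Suppose that, given $X$, the variables $Y_1,\dots,Y_n$ are independent, with means $X_i$ and variances at most $a$. Suppose also that, for some $\gamma\in(0,1]$ and all $g$,*
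$$\mathbb E\operatorname{Var}(g(X)\mid Y)\ge\gamma\operatorname{Var}_\mu g.$$
*Then $\kappa_d(\mu)\le\max\{1,a/\gamma\}$ for all $d$.*

*Proof.* Taylor's formula gives
$$g(Y)-g(X)=\sum_{S\ne\emptyset}\partial_Sg(X)\prod_{i\in S}(Y_i-X_i).$$
Given $X$, the summands are orthogonal. Since conditional expectation minimizes squared error,
$$\gamma\operatorname{Var}_\mu g\le\mathbb E\,(g(Y)-g(X))^2\le\sum_{S\ne\emptyset}a^{|S|}\|\partial_Sg\|_\mu^2.$$
Divide by $\gamma$ and use $\gamma^{-1}\le\gamma^{-|S|}$. ∎

### 5.2 Theoretical Analysis

For spectrally independent distributions we reveal random coordinates. For ferromagnets we reveal only coordinates equal to $+1$, which keeps all posterior fields positive.

**Theorem 3.** *The following hold for every $d$.*

*(a) If $\mu$ is $\eta$-spectrally independent, then $\kappa_d(\mu)\le e\eta$.*

*(b) If $\mu$ is a ferromagnetic Ising model with all $h_i\ge h>0$, then $\kappa_d(\mu)\le\max\{1,4e/h\}$.*

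*Thus, for fixed $d$ and fixed $\eta$ or $h$, Algorithm 1 learns $\mathcal B_d$ in polynomial time from $O(\epsilon^{-d}\log n)$ examples.*

Part (b) places no restriction on the graph or on the strength of the couplings. For quadratic targets, a separate argument also removes the condition on the fields.

**Theorem 4.** *There is $k=O(\epsilon^{-2})$ such that, under every ferromagnetic Ising model with arbitrary fields, Algorithm 1 with degree $k$ and radius $2^{k/2}$ learns $\mathcal B_2$ to error $\epsilon$ from $2^{O(\epsilon^{-2})}\ln(n+1)$ examples.*

**Comparison with existing works.** For the uniform distribution and constant confidence, Eskenazis and Ivanisvili (2022) use $C^{d^{3/2}\sqrt{\log d}}\epsilon^{-d-1}\log n$ examples. Our bound is worse in $d$ and better in $\epsilon$. The idea of thresholding coefficients by means of the Bohnenblust–Hille inequality is theirs.

For dependent inputs, Chandrasekaran et al. (2026) and Feng et al. (2026) study which concept classes have low-degree approximations. We study the complementary question of how many examples a bounded low-degree target needs. Koehler et al. (2024) prove influence inequalities for rapidly mixing Markov random fields of bounded degree.

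Several of our tools have earlier sources. Controlling a polynomial through its mean derivatives is familiar from higher-order concentration (Adamczak and Wolff, 2015; Adamczak et al., 2019), where it rests on Sobolev-type inequalities or Dobrushin's condition. The bounds on variance lost through observation follow the local-to-global and localization methods (Alev and Lau, 2020; Chen and Eldan, 2022). Revealing only one spin value comes from the field dynamics of Chen et al. (2021). Lemma 1 is the step that connects these variance bounds to derivatives.

## 6 A Phase Transition at the Uniqueness Threshold

For the hard-core model, Theorem 3 covers the whole range of $\lambda$ in which logarithmic learning is possible on all graphs, except possibly the critical point.

**Theorem 5.** *Fix $\Delta\ge3$, $\lambda>0$ and $d\ge2$. There is $\epsilon_0>0$ such that, for each fixed $\epsilon\le\epsilon_0$ and all large $n$, the following hold for the hard-core model on $n$-vertex graphs of maximum degree at most $\Delta$.*

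*(a) If $\lambda<\lambda_c$, the sample complexity of learning $\mathcal B_d$ to error $\epsilon$ is $\Theta(\log n)$ on every such graph.*

*(b) If $\lambda>\lambda_c$, it is at least $n^{cd}$ on some such graph, where $c=c(\lambda,\Delta)>0$.*

*Both lower bounds hold for computationally unbounded learners that know $\mu$ and may query $f$ at points of their choice.*

**Proof highlights.** Above the threshold, Sly's gadgets have two phases and can be wired together to enforce constraints. We wire them so that their phases spell out, up to sign, a random row of an $m\times m$ Hadamard matrix, with $m=n^{\Omega(1)}$. By Parseval's identity, a bounded quadratic can attach an arbitrary sign to each row. The learner must recover most of these signs. Products of $\lfloor d/2\rfloor$ copies give the general bound.

## 7 Conclusions

Bounded low-degree functions can be learned from logarithmically many examples under all spectrally independent distributions, and under ferromagnets in a positive field. For the hard-core model, this property is lost at the uniqueness threshold. We have not settled the critical case $\lambda=\lambda_c$, or general ferromagnets when $d\ge3$. The optimal dependence on $d$ also remains open.

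## References

- Adamczak, R., Kotowski, M., Polaczyk, B., and Strzelecki, M. (2019). A note on concentration for polynomials in the Ising model. *Electron. J. Probab.*
- Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields.*
- Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. *STOC.*
- Anari, N., Liu, K., and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS.*
- Cai, J.-Y., Galanis, A., Goldberg, L. A., Guo, H., Jerrum, M., Štefankovič, D., and Vigoda, E. (2016). #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *J. Comput. Syst. Sci.*
- Chandrasekaran, G., Gaitonde, J., Moitra, A., and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.
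- Chen, X., Feng, W., Yin, Y., and Zhang, X. (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS.*
- Chen, Y. and Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS.*
- Defant, A., Mastyło, M., and Pérez, A. (2019). On the Fourier spectrum of functions on Boolean cubes. *Math. Ann.*
- Eldan, R., Koehler, F., and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields.*
- Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC.*
- Eskenazis, A., Ivanisvili, P., and Streck, L. (2023). Low-degree learning and the metric entropy of polynomials. *Discrete Analysis.*
- Feng, W., Yang, X., Yu, Y., and Zhang, Y. (2026). Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303.
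- Fortuin, C. M., Kasteleyn, P. W., and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*
- Galanis, A., Štefankovič, D., and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*
- Griffiths, R. B., Hurst, C. A., and Sherman, S. (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*
- Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.*
- Klein, O., Slote, J., Volberg, A., and Zhang, H. (2024). Quantum and classical low-degree learning via a dimension-free Remez inequality. *ITCS.*
- Koehler, F., Lifshitz, N., Minzer, D., and Mossel, E. (2024). Influences in mixing measures. *STOC.*
- Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM.*
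- Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*
- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*
- Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS.*
- Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*

## A Proof of Theorem 1

The published results used below are collected in Appendix F. Recall that $c_S(g)=\mathbb E_\mu\partial_Sg$. We use the following estimate twice:
$$\Big(1+\frac1{3d}\Big)^k-1\le e^{1/3}-1\le\frac12\qquad(k\le d).\tag{2}$$

**Lemma 2.** *If $\deg g\le d$, then $\|g\|_\mu^2\le2(3d\kappa)^d\sum_Sc_S(g)^2$.*

*Proof.* Let $b=3d\kappa$ and $W=\sum_Sb^{|S|}\|\partial_Sg\|_\mu^2$. Write $\|\partial_Sg\|_\mu^2=c_S(g)^2+\operatorname{Var}_\mu\partial_Sg$, and apply (1) to $\partial_Sg$. The derivative $\partial_T\partial_Sg$ equals $\partial_{S\cup T}g$ if $S\cap T=\emptyset$, and vanishes otherwise. Grouping terms by $U=S\cup T$ and using (2),
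$$W\le\sum_Sb^{|S|}c_S(g)^2+\sum_U\big((b+\kappa)^{|U|}-b^{|U|}\big)\|\partial_Ug\|_\mu^2\le b^d\sum_Sc_S(g)^2+\frac W2.$$
Since $\|g\|_\mu^2\le W$, the claim follows. ∎

Next we construct the basis dual to the mean derivatives. Its elements are the classical Appell polynomials of $\mu$.

**Lemma 3.** *For each $|S|\le d$ there is a multilinear polynomial $A_S$ in the coordinates of $S$ such that $c_T(A_S)=\mathbf 1[T=S]$ for all $T$, and $\|\widehat{A_S}\|_1\le(3d)^{|S|}$.*

*Proof.* Set $A_\emptyset=1$ and
$$A_S=x^S-\sum_{U\subsetneq S}\mathbb E_\mu[x^{S\setminus U}]\,A_U.$$
Since $c_T(x^S)=\mathbf 1[T\subseteq S]\,\mathbb E_\mu x^{S\setminus T}$, the first claim follows by induction. For $|S|=k\ge1$, induction and (2) give
$$\|\widehat{A_S}\|_1\le1+(3d+1)^k-(3d)^k\le1+\tfrac12(3d)^k\le(3d)^k.\qquad∎$$

**Bounding the mean derivatives.** By multilinearity, $|f|\le1$ on $[-1,1]^n$. For $y\in[-2,2]^n$, the polynomial $s\mapsto f(sy/2)$ has degree at most $d$ and is bounded by $1$ on $[-1,1]$. The extremal property of the Chebyshev polynomial $T_d$ gives $|f(y)|\le T_d(2)\le4^d$. Hence
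$$\mathbb E_\mu f(X+z)=\sum_Sc_S(f)z^S$$
is bounded by $4^d$ for $z\in\{\pm1\}^n$. By Lemma 5, the vector $c=(c_S(f))_S$ satisfies
$$\|c\|_p\le B:=(4C_0)^d,\qquad p=\frac{2d}{d+1}.$$

**Putting the pieces together.** Take $C=96C_0^2$, so that $\Lambda\ge2(3d\kappa)^dB^2$. Set
$$\rho=\epsilon/\Lambda,\qquad\tau=B\rho^{(d+1)/2},\qquad\mathcal S=\{S:|c_S|>\tau\}.$$
The bound on $\|c\|_p$ gives
$$|\mathcal S|\le(B/\tau)^p=\rho^{-d},\qquad\sum_{S\notin\mathcal S}c_S^2\le\tau^{2-p}B^p=B^2\rho,\qquad\sum_{S\in\mathcal S}|c_S|\le\tau^{1-p}B^p=B\rho^{-(d-1)/2}.$$

Let $g=\sum_{S\in\mathcal S}c_SA_S$. It depends on at most $d\rho^{-d}$ coordinates. The mean derivatives of $f-g$ vanish on $\mathcal S$ and equal $c_S$ elsewhere. Lemma 2 therefore gives $\|f-g\|_\mu^2\le\Lambda\rho=\epsilon$. Lemma 3 gives
$$\|\widehat g\|_1\le(3d)^dB\rho^{-(d-1)/2}\le\Lambda(\Lambda/\epsilon)^{(d-1)/2}.\qquad∎$$

## B Proofs in Section 4

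**Proof of Theorem 2.** We include the standard analysis for completeness. Any $g$ of degree at most $d$ with $\|\widehat g\|_1\le R$ equals $\sum_ju_j\psi_j$ for a probability vector $u$, since unused mass can be split equally between the constants $\pm R$.

Put $e_t=\varphi_t(X^t)-f(X^t)$ and $r_t=g(X^t)-f(X^t)$. Hoeffding's lemma, applied to the normalizing constant of the update, gives
$$\mathrm{KL}(u\|w^{t+1})-\mathrm{KL}(u\|w^t)\le\alpha e_t(r_t-e_t)+\frac{\alpha^2R^2e_t^2}2\le\alpha\Big(\frac{r_t^2}2-\frac{e_t^2}4\Big).$$
Summing over $t$ and using $\mathrm{KL}(u\|w^1)\le\ln M$, we get $\sum_te_t^2\le2\sum_tr_t^2+8R^2\ln M$. The example $X^t$ is independent of $\varphi_t$. Taking expectations and using convexity,
$$\mathbb E\|\varphi-f\|_\mu^2\le2\|g-f\|_\mu^2+\frac{8R^2\ln M}N.\tag{3}$$
Choose $g$ from Theorem 1 at accuracy $\epsilon/4$. Each term on the right is then at most $\epsilon/2$. ∎

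**Proof of Remark 1.** Let $\max\{2,d\}\le k\le n$ and $D=\binom kd$. With independent standard Gaussians $\xi_S$, put
$$f=(4kD)^{-1/2}\sum_{S\subseteq[k],\,|S|=d}\xi_Sx^S.$$
A union bound gives $\Pr[f\notin\mathcal B_d]\le2^{k+1}e^{-2k}\le1/4$.

After $N\le D/2$ examples, the posterior of $\xi$ is a standard Gaussian on an affine subspace of dimension at least $D/2$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So, by Parseval's identity, any hypothesis has squared error $\Omega(1/k)$ with probability at least $1/2$. Hence some $f\in\mathcal B_d$ has expected error $\Omega(1/k)$. Take $k$ to be a sufficiently small constant times $1/\epsilon$. ∎

## C Proof of Theorem 3

For any random vector $Z$ and random variable $g$, the Cauchy–Schwarz inequality gives
$$\sum_i\operatorname{Cov}(g,Z_i)^2\le\|\operatorname{Cov}Z\|_{\rm op}\operatorname{Var}g.\tag{4}$$

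**Part (a).** Let $I_t$ contain each coordinate with probability $t$, independently of one another and of $X$. Put $V(I)=\mathbb E\operatorname{Var}(g\mid X_I)$ and $v(t)=\mathbb E\,V(I_t)$. Differentiating this polynomial in $t$,
$$v'(t)=-\frac1{1-t}\,\mathbb E\sum_{i\notin I_t}\big(V(I_t)-V(I_t\cup\{i\})\big).$$
Every function of one bit is affine, so
$$V(I)-V(I\cup\{i\})=\mathbb E\,\frac{\operatorname{Cov}(g,X_i\mid X_I)^2}{\operatorname{Var}(X_i\mid X_I)},$$
where $0/0=0$. Apply (4) under each pinning to the standardized non-constant coordinates. This yields $v'(t)\ge-\eta v(t)/(1-t)$, and therefore $v(t)\ge(1-t)^\eta\operatorname{Var}_\mu g$.

Take $t=1/(\eta+1)$ and $Y_i=X_i\mathbf 1[i\in I_t]/t$. Observing $Y$ is the same as observing $(I_t,X_{I_t})$. Lemma 1 applies with $a=(1-t)/t=\eta$ and $\gamma=1/e$.

**Part (b).** Give each coordinate an independent exponential clock of rate one. Let $I_s$ be the set of $i$ with $X_i=1$ whose clock has rung by time $s$.

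Given the history of this set up to time $s\le h$, the posterior $\mu_s$ fixes $I_s$ to $+1$. It also multiplies the weight of a configuration by $e^{-s}$ for each other $+1$ spin. So $\mu_s$ depends on the history only through $I_s$. On the free coordinates it is a ferromagnet with all fields at least $h-s/2\ge h/2$.

We first bound its covariance. Fix a free coordinate $i$. For $u\in[0,h/2]$, let $m(u)$ be the mean of $X_i$ when all fields of $\mu_s$ are lowered by $h/2-u$. By Lemma 6, $m$ is concave and takes values in $[0,1]$. Hence
$$\sum_j\operatorname{Cov}_{\mu_s}(X_i,X_j)=m'(h/2)\le2/h.$$
The covariances are nonnegative by Lemma 6, so $\|\operatorname{Cov}_{\mu_s}X\|_{\rm op}\le2/h$. Also $q_i:=\mu_s(X_i=1)\ge1/2$.

Let $v(s)=\mathbb E\operatorname{Var}_{\mu_s}g$, and consider a time interval of length $\delta\to0$.

- With probability $q_i\delta+O(\delta^2)$, only the free coordinate $i$ is revealed. The posterior mean of $g$ then changes by $\operatorname{Cov}_{\mu_s}(g,X_i)/(2q_i)+O(\delta)$.
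- If nothing is revealed, the posterior mean changes by $O(\delta)$.
- Two or more coordinates are revealed with probability $O(\delta^2)$.

Orthogonality of martingale increments and (4) now give
$$v'(s)=-\mathbb E\sum_{i\notin I_s}\frac{\operatorname{Cov}_{\mu_s}(g,X_i)^2}{4q_i}\ge-\frac{v(s)}h.$$
Thus $v(h)\ge e^{-1}\operatorname{Var}_\mu g$.

Take $Y_i=2\cdot\mathbf 1[i\in I_h]/(1-e^{-h})-1$. Given $X$, these variables are independent, with means $X_i$ and variances at most $4/(e^h-1)\le4/h$. Lemma 1 applies with $a=4/h$ and $\gamma=1/e$. ∎

## D Proof of Theorem 4

For a probability vector $p$, let $d_p(x,y)=\sum_ip_i\mathbf 1[x_i\ne y_i]$.

**A Lipschitz approximation.** Write $f(x)=a_0+a^\top x+Q(x)$, where $Q(x)=x^\top Ax$ and $A$ is symmetric with zero diagonal. Taking odd and even parts gives $\|a\|_1\le1$ and $|Q|\le2$ on $[-1,1]^n$. For sign vectors $x,y$,
$$|x^\top Ay|=\big|Q(\tfrac{x+y}2)-Q(\tfrac{x-y}2)\big|\le4.$$
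Lemma 7 then provides a probability vector $p'$ with
$$|Q(x)-Q(y)|=|(x-y)^\top A(x+y)|\le32\sqrt{d_{p'}(x,y)}.$$
Let $p$ be the average of $p'$ and a probability vector dominating $(|a_i|)_i$. Then $|f(x)-f(y)|\le50\sqrt{d_p(x,y)}$.

For $L>0$, define $F(x)=\min_y\{f(y)+Ld_p(x,y)\}$. This function is $L$-Lipschitz for $d_p$ and satisfies $0\le f-F\le625/L$.

**Conditioning on few coordinates.** We use a covariance comparison that goes back to Newman (1980). Let $\ell(x)=\frac L2\sum_ip_ix_i$. Both $\ell+F$ and $\ell-F$ are nondecreasing, and every pinning of $\mu$ is ferromagnetic. By Lemma 6, $\operatorname{Cov}(\ell+F,\ell-F)\ge0$ under every pinning. Equivalently, $\operatorname{Var}F\le\operatorname{Var}\ell$ under every pinning.

Averaging $k$ coordinates drawn independently from $p$ estimates $\sum_ip_ix_i$ with mean squared error at most $1/k$. So some set $I$ of at most $k$ coordinates has $\mathbb E\operatorname{Var}(\ell\mid X_I)\le L^2/(4k)$. For $g=\mathbb E[f\mid X_I]$ we obtain
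$$\|f-g\|_\mu\le\frac{625}L+\frac L{2\sqrt k}.$$
With $L=2500/\sqrt\epsilon$ and $k=\lceil4L^2/\epsilon\rceil$, this gives $\|f-g\|_\mu^2\le\epsilon/4$.

The function $g$ is bounded by $1$ and depends on at most $k$ bits. Hence $\deg g\le k$ and $\|\widehat g\|_1\le2^{k/2}$. Apply (3) with degree $k$. ∎

## E Proof of Theorem 5

Both lower bounds use the following counting argument.

**Lemma 4.** *Let $\mathcal F\subseteq\mathcal B_d$ have pairwise squared distances at least $D$ in $L^2(\mu)$. Suppose its members take values in a common set of size $K$. Then learning to error $D/8$ requires at least $\ln(|\mathcal F|/2)/\ln K$ examples or queries.*

*Proof.* Choose the target uniformly from $\mathcal F$. By Markov's inequality, the squared error is below $D/4$ with probability at least $1/2$. A hypothesis can be this close to at most one member of $\mathcal F$. Once the unlabeled points and the learner's randomness are fixed, $N$ labels lead to at most $K^N$ hypotheses. Hence $K^N\ge|\mathcal F|/2$. ∎

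### E.1 Below the threshold

The upper bound follows from Lemma 8 and Theorem 3(a).

For the lower bound, note that a vertex is unoccupied with probability at least $1/(1+\lambda)$ under any conditioning on other vertices. It is occupied with probability $\lambda/(1+\lambda)$ when all its neighbors are unoccupied. So, for $i\ne j$,
$$\|x_i-x_j\|_\mu^2\ge4\lambda/(1+\lambda)^{\Delta+2}.$$
Apply Lemma 4 to the $n$ coordinate functions, with $K=2$.

### E.2 Above the threshold

Let $m$ be a large power of two, and let $H\in\{\pm1\}^{m\times m}$ be a Hadamard matrix. Take $q_\pm$ from Lemma 9 and put $\theta=q_+-q_-$.

**Step 1: a constraint system.** Introduce $L=2m+1$ sign variables $u_0,\dots,u_m,v_1,\dots,v_m$, and a partner $\bar w$ for each such variable $w$. Consider the linear forms
$$w+\bar w\quad(\text{each }w),\qquad\sum_{t=1}^mu_t+(m-2)u_0,\qquad\sum_{t=1}^mH_{tj}(u_t+u_0)-2v_j\quad(j\in[m]).$$
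In the last family, replace each term $-bw$ with $b>0$ by $b\bar w$. All coefficients are now nonnegative integers.

Let $y\in\{\pm1\}^{2L}$ collect the variables, and let $E(y)$ be the sum of the squares of the forms. Then
$$E(y)=\text{const}+\sum_{a<b}J_{ab}y_ay_b,$$
where the $J_{ab}$ are nonnegative integers with sum $O(m^3)$.

We have $E(y)=0$ exactly when all partners are opposite, a single index $t^*\in[m]$ has $u_{t^*}=u_0$, and $v_j=u_0H_{t^*j}$ for all $j$. Call these $2m$ assignments *ground states*. Each has exactly $L$ positive entries. Every other assignment has $E(y)\ge1$.

**Step 2: the graph.** For each of the $2L$ variables, take a copy of the gadget of Lemma 9 with
$$r=1+m^2\sum_{a<b}J_{ab},\qquad\xi=\frac1{8L}.$$
A *link* between two gadgets consists of one edge between their $T^+$ sets and one edge between their $T^-$ sets. Add $m^2J_{ab}$ links between gadgets $a$ and $b$, using each terminal at most once.

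The resulting graph $G$ has maximum degree at most $\Delta$ and $m^{O(1)}$ vertices. Each gadget retains an unused terminal in each of $T^+$ and $T^-$.

**Step 3: the law of the phases.** The hard-core measure on $G$ is the product of the gadget measures, conditioned on no link edge having both ends occupied. Define the *ideal law* of phases and terminals in the same way, but with the terminals of each gadget given exactly the product law of Lemma 9(ii). The true law is pointwise at least the ideal law times
$$\Big(\frac{1-\xi}{1+\xi}\Big)^{2L}\ge\frac{3/4}{e^{1/4}}\ge\frac12.$$

Under the product laws, a link is satisfied with probability $(1-q_+^2)(1-q_-^2)$ if its two phases agree, and $(1-q_+q_-)^2$ if they differ. The second number exceeds the first by $\theta^2$. So this probability is proportional to $e^{-\beta y_ay_b}$ for a constant $\beta>0$.

The ideal probability of a phase vector $y$ is therefore proportional to
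$$e^{-\beta m^2E(y)}\prod_a\pi(y_a),$$
where $\pi(\pm1)\ge m^{-O(1)}$ are the phase probabilities of one gadget. All ground states have the same weight. Relative to that weight, all other assignments together weigh at most $e^{O(m\log m)-\beta m^2}$. For large $m$, the ground states thus have ideal probability at least $1/2$.

Choose unused terminals $i_j^+\in T^+$ and $i_j^-\in T^-$ in the gadget of $v_j$, and set
$$z_j=\tfrac12\big(x_{i_j^+}-x_{i_j^-}\big)\in\{-1,0,1\}.$$
Let $\nu$ be the ideal law of $z$ conditioned on the phases forming a ground state. We have shown that the true law of $z$ is pointwise at least $\nu/4$.

Under this conditioning, $(u_0,t^*)$ is uniform. Given it, the $z_j$ are independent, with means $\theta u_0H_{t^*j}$ and common variance $s^2=q_+(1-q_+)+q_-(1-q_-)$.

**Step 4: the targets.** For $t\in[m]$, define the quadratic polynomial
$$Q_t(x)=\Big(\frac1m\sum_jH_{tj}z_j\Big)^2.$$
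On the whole cube, $Q_t\ge0$ and $\sum_tQ_t=\|z\|_2^2/m\le1$. Orthogonality of the rows of $H$ gives
$$\mathbb E_\nu[Q_t\mid t^*]=\Gamma_{t^*t},\qquad\Gamma=\theta^2I+\frac{s^2}m\mathbf 1\mathbf 1^\top\succeq\theta^2I.$$

Let $k=\lfloor d/2\rfloor$, and let $\mu$ be the hard-core measure on $k$ disjoint copies of $G$. Write $x^{(l)}$ for the coordinates of the $l$-th copy. For $\sigma\in\{\pm1\}^{[m]^k}$, put
$$f_\sigma(x)=\sum_{t_1,\dots,t_k}\sigma_{t_1\dots t_k}\prod_{l=1}^kQ_{t_l}\big(x^{(l)}\big).$$
Then $f_\sigma\in\mathcal B_d$, and its values are integer multiples of $m^{-2k}$.

Suppose $\sigma$ and $\sigma'$ differ in at least a quarter of their entries. The copies are independent, so Step 3 and Jensen's inequality give
$$\|f_\sigma-f_{\sigma'}\|_\mu^2\ge4^{-k}m^{-k}\big\|\Gamma^{\otimes k}(\sigma-\sigma')\big\|_2^2\ge(\theta^4/4)^k.$$
By the Gilbert–Varshamov bound, there are at least $e^{m^k/8}$ sign vectors with this pairwise separation. Apply Lemma 4 with $K=2m^{2k}+1$. For $\epsilon\le(\theta^4/4)^k/8$, it gives
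$$N\ge\frac{m^k/8-\ln2}{\ln(2m^{2k}+1)}.$$

Finally, given a large $n$, choose a power of two $m\ge n^{c'}$, with $c'=c'(\lambda,\Delta)>0$, for which the $k$ copies have at most $n$ vertices. Pad the graph with isolated vertices. Since $k\ge d/3$, we obtain $N\ge n^{c'd/4}$ for large $n$. ∎

## F Auxiliary Lemmas

**Lemma 5** (Bohnenblust–Hille inequality; Defant et al., 2019). *There is a universal $C_0\ge1$ such that every $g:\{\pm1\}^n\to\mathbb R$ of degree at most $d$ satisfies $\|\widehat g\|_{2d/(d+1)}\le C_0^d\max_x|g(x)|$.*

**Lemma 6** (Fortuin et al., 1971; Griffiths et al., 1970). *In a ferromagnetic Ising model with arbitrary fields, any two nondecreasing functions have nonnegative covariance. If all fields are nonnegative, then $\mathbb EX_i\ge0$ and $\partial^2\mathbb EX_i/\partial h_j\partial h_k\le0$ for all $i,j,k$.*

**Lemma 7** (Grothendieck factorization; see Pisier, 2012). *If $|x^\top Ay|\le1$ for all sign vectors $x,y$, there are probability vectors $p',p''$ such that, for all real vectors $u,v$,*
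$$|u^\top Av|\le2\Big(\sum_ip_i'u_i^2\Big)^{1/2}\Big(\sum_jp_j''v_j^2\Big)^{1/2}.$$

**Lemma 8** (Anari et al., 2020). *If $\lambda<\lambda_c$, the hard-core model on any graph of maximum degree at most $\Delta$ is $\eta$-spectrally independent, with $\eta$ depending only on $\lambda$ and $\Delta$.*

**Lemma 9** (Phase gadgets; Sly, 2010; Galanis et al., 2016; in the form given by Cai et al., 2016). *Let $\Delta\ge3$ and $\lambda>\lambda_c$. There are constants $0<q_-<q_+<1$ and a polynomial $P$ with the following property. For every integer $r\ge1$ and every $\xi\in(0,1)$, there is a graph of maximum degree at most $\Delta$ with at most $P(r,1/\xi)$ vertices. It has disjoint sets $T^+,T^-$ of $r$ terminals each, all of degree at most $\Delta-1$, and each independent set is assigned a phase $y\in\{\pm1\}$. Under the hard-core measure on this graph:*

*(i) each phase has probability at least $1/P(r,1/\xi)$;*

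*(ii) given the phase $y$, the probability of each occupation pattern of the terminals is within a factor $1\pm\xi$ of its probability under the product law that occupies vertices of $T^+$ with probability $q_y$ and vertices of $T^-$ with probability $q_{-y}$.*
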